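# The Least Commitment Justification of the Unnormalized Dempster's Rule: a Short Proof and the Minimal Frame Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pichon and Denœux studied the rules that combine nondogmatic belief functions on finite frames by applying one binary operator pointwise to their conjunctive weights. They proved that, among those having the vacuous belief function as neutral element, the unnormalized Dempster's rule is the least committed. The difficulty is to show that the operator can never exceed the product, which they did with two technical lemmas and three families of counterexamples. This article obtains the same theorem from a single construction: two normal belief functions are placed on different coordinates of a product frame, where they do not conflict and their weights interact only at the empty set. As a complement, a separate argument shows that the bound by the product holds on each fixed frame with at least three elements, and fails on smaller frames.

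**Keywords:** Transferable Belief Model, Dempster–Shafer theory, Canonical decomposition, Least commitment principle, Combination rules, Vacuous extension.

## 1 Introduction

The theory of belief functions [1, 8] offers many ways of pooling evidence. In the Transferable Belief Model (TBM) [11], the standard one is the unnormalized Dempster's rule, or TBM conjunctive rule. Smets [10] showed that a nondogmatic belief function is determined by a family of positive numbers, its conjunctive weights, and that this rule multiplies them. Denœux [2] later took their minimum instead and obtained the cautious rule. This raised the question of which operators on weights give rise to combination rules.

Pichon and Denœux [5, 7] answered the question for operators having 1 as neutral element: such an operator yields belief functions on all finite frames exactly when it is bounded above by the product. It follows that the TBM conjunctive rule is the least committed of the resulting rules. Sufficiency of the bound is easy. Necessity is Theorem 1 of [7], and we know of no argument for it other than that of those authors. Their proof [7, Appendix A] starts with two lemmas on alternating sums of commonalities. It then distinguishes three cases, according to the position of the two arguments of the operator with respect to 1, and computes the weight functions of a different pair of belief functions in each case.

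The main contribution of this paper is a proof of the same theorem that needs neither these lemmas nor these cases. From [7] we keep the idea of using two nonconflicting belief functions whose weights differ from 1 simultaneously at only one set. What is new is to take this set to be the empty set, and to obtain both properties from a product frame. Only one weight then has to be computed.

Section 2 fixes the notation. Section 3 gives the proof, derives the justifications of the conjunctive and disjunctive rules, and compares the argument with the original one. Section 4, on which nothing in Section 3 depends, determines the frames on which the theorem holds. Section 5 concludes.

## 2 Fundamental Concepts

### 2.1 Basic Definitions and Notations

A *frame* $\Omega$ is a finite nonempty set, and $\subset$ denotes strict inclusion. A *signed BBA* is a function $m:2^\Omega\to\mathbb R$ whose values sum to 1. It is a *basic belief assignment* (BBA) if it is nonnegative, and the sets of positive mass are then its *focal sets*. A BBA is *nondogmatic* if $m(\Omega)>0$ and *vacuous* if $m(\Omega)=1$. It is *normal* if $m(\emptyset)=0$, and *subnormal* otherwise. The commonality and plausibility functions are

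$$q(C)=\sum_{A\supseteq C}m(A),\qquad pl(C)=\sum_{A\cap C\neq\emptyset}m(A).$$

Each of them determines $m$. The *TBM conjunctive rule* is defined, for signed BBAs as well as for BBAs, by

$$(m_1\odot m_2)(C)=\sum_{A\cap B=C}m_1(A)\,m_2(B).$$

It is commutative and associative, maps pairs of BBAs to BBAs, and multiplies commonality functions.

### 2.2 Canonical Decomposition

For $A\subset\Omega$ and $s\in(0,+\infty)$, let $A^s$ be the signed BBA with mass $s$ on $\Omega$ and mass $1-s$ on $A$. It is a BBA when $s\le1$, and it is vacuous when $s=1$. Any function $w:2^\Omega\setminus\{\Omega\}\to(0,+\infty)$ defines a signed BBA

$$m_w=\bigodot_{A\subset\Omega}A^{w(A)}.$$

The commonality of $m_w$ at $C$ is the product of the $w(A)$ over all $A\not\supseteq C$. In particular $m_w(\Omega)>0$, and

$$m_{ww'}=m_w\odot m_{w'}.\tag{1}$$

Every nondogmatic BBA $m$ equals $m_w$ for exactly one $w$, called its *conjunctive weight function* [10, 2]:

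$$\ln w(A)=-\sum_{B\supseteq A}(-1)^{|B|-|A|}\ln q(B).\tag{2}$$

This is just Möbius inversion. Indeed, put $f(A)=\ln w(A)$ for $A\subset\Omega$ and $f(\Omega)=-\ln q(\Omega)$. Then $m=m_w$ is equivalent to $-\ln q(C)=\sum_{A\supseteq C}f(A)$ for all $C$.

Thus a function $w$ is a conjunctive weight function if and only if its values are positive and finite and $m_w$ is nonnegative.

### 2.3 Informational Orderings

We use the following partial orderings [4, 2], in which the smaller BBA is called the more committed:

- $m\sqsubseteq_w m'$ if $w\le w'$ pointwise, for nondogmatic $m$ and $m'$;
- $m\sqsubseteq_s m'$ if $m$ results from distributing each mass $m'(A)$ among subsets of $A$;
- $m\sqsubseteq_{pl}m'$ if $pl\le pl'$, and $m\sqsubseteq_q m'$ if $q\le q'$.

Moving mass to a subset increases no plausibility and no commonality, so $\sqsubseteq_s$ implies both $\sqsubseteq_{pl}$ and $\sqsubseteq_q$.

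## 3 Least Commitment of the TBM Conjunctive Rule

Let $\circ$ be a binary operator on $(0,+\infty]$. No commutativity, associativity, monotonicity or continuity is assumed. Write $w_1\circ w_2$ for the function $A\mapsto w_1(A)\circ w_2(A)$. We call $\circ$ *admissible on* $\Omega$ if $w_1\circ w_2$ is a conjunctive weight function whenever $w_1$ and $w_2$ are conjunctive weight functions on $\Omega$. An operator that is admissible on every frame defines a *$w$-based rule*, which sends $(m_1,m_2)$ to $m_{w_1\circ w_2}$.

### 3.1 The Main Result

We begin with the easy direction, which is known [2, 7] and is proved here for completeness.

**Proposition 1.** *Suppose that $x\circ y\le xy$ for all $x,y\in(0,+\infty)$. Then $\circ$ is admissible on every frame, and $m_{w_1\circ w_2}\sqsubseteq_\kappa m_1\odot m_2$ for all nondogmatic BBAs $m_1,m_2$ and all $\kappa\in\{w,s,pl,q\}$.*

*Proof.* The function $e=(w_1\circ w_2)/(w_1w_2)$ takes its values in $(0,1]$, so $m_e$ is a BBA. By (1), $m_{w_1\circ w_2}=(m_1\odot m_2)\odot m_e$ is a BBA too. The inequality $e\le1$ gives the claim for $\kappa=w$. Combination with $m_e$ distributes the mass of each set $A$ among its subsets $A\cap B$, which gives the claim for $\kappa=s$, and hence for $pl$ and $q$. $\square$

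The converse rests on the fact that normality places no restriction on the weight of the empty set.

**Lemma 1.** *Let $\Theta$ have three elements. For every $x\in(0,+\infty)$, there is a normal nondogmatic BBA on $\Theta$ whose weight at $\emptyset$ is $x$.*

*Proof.* For $t>0$, put $N=3t^2+t+3$. Give mass $t^2/N$ to each singleton, $1/N$ to each pair and $t/N$ to $\Theta$. This BBA is normal and nondogmatic. The commonalities of the sets of size $0,1,2,3$ are

$$1,\qquad \frac{t^2+t+2}{N},\qquad \frac{t+1}{N},\qquad \frac tN .$$

By (2), the weight at $\emptyset$ is

$$\frac{t\,(t^2+t+2)^3}{(3t^2+t+3)\,(t+1)^3}.$$

This continuous function of $t$ tends to $0$ as $t\to0$ and to $+\infty$ as $t\to+\infty$, so it takes the value $x$. $\square$

**Theorem 1** (Pichon and Denœux [7, Theorem 1]). *Let $\circ$ be a binary operator on $(0,+\infty]$ such that $1\circ z=z\circ1=z$ for all $z\in(0,+\infty)$, and $x\circ y>xy$ for some $x,y\in(0,+\infty)$. Then there are two nondogmatic BBAs $m_1$ and $m_2$ on some frame $\Omega$ for which $w_1\circ w_2$ is not a conjunctive weight function.*

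*Proof.* By Lemma 1, there are normal nondogmatic BBAs $\mu_1$ and $\mu_2$ on $\Theta$ whose weight functions satisfy $u_1(\emptyset)=x$ and $u_2(\emptyset)=y$. Define nondogmatic BBAs on $\Omega=\Theta\times\Theta$ by

$$m_1(A\times\Theta)=\mu_1(A),\qquad m_2(\Theta\times A)=\mu_2(A)\qquad(A\subseteq\Theta),$$

all other masses being zero. If $A$ and $A'$ are nonempty, then $A\times\Theta$ meets $\Theta\times A'$. Hence $(m_1\odot m_2)(\emptyset)=0$.

The maps $A\mapsto A\times\Theta$ and $A\mapsto\Theta\times A$ preserve intersections and send $\Theta$ to $\Omega$. They therefore carry the decompositions of $\mu_1$ and $\mu_2$ to

$$m_1=\bigodot_{A\subset\Theta}(A\times\Theta)^{u_1(A)},\qquad m_2=\bigodot_{A\subset\Theta}(\Theta\times A)^{u_2(A)}.$$

By uniqueness, these formulas give $w_1$ and $w_2$, every set not displayed having weight 1. The only set displayed in both formulas is $\emptyset$. As 1 is neutral, $w_1\circ w_2$ agrees with $w_1w_2$ except at $\emptyset$, where it is larger by the factor $r=(x\circ y)/(xy)>1$.

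If $r=+\infty$, there is nothing left to prove, since weights are finite. Otherwise (1) gives $m_{w_1\circ w_2}=m_1\odot m_2\odot\emptyset^r$. Combination with $\emptyset^r$ multiplies every mass by $r$ and then adds $1-r$ to the mass of $\emptyset$. Consequently,

$$m_{w_1\circ w_2}(\emptyset)=1-r<0.\qquad\square$$

**Corollary 1** (Pichon and Denœux [7, Corollary 1]). *For each $\kappa\in\{w,s,pl,q\}$, the rule $\odot$ is the $\kappa$-least committed of the $w$-based rules for which the vacuous BBA is neutral.*

*Proof.* The rule $\odot$ is one of these rules, by (1). Let $\circ$ be the operator of any of them. The vacuous BBA has all its weights equal to 1, and every positive real number occurs as a weight by Lemma 1. Hence $1\circ z=z\circ1=z$ for all $z\in(0,+\infty)$. By Theorem 1, $\circ$ is bounded above by the product on $(0,+\infty)^2$, and Proposition 1 applies. $\square$

### 3.2 The Disjunctive Counterpart

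The dual result follows by negation, as in [7]. The *negation* of $m$ is $\overline m(A)=m(\overline A)$. The *TBM disjunctive rule* is defined like $\odot$ with unions in place of intersections, so negation exchanges the two rules. A subnormal BBA $m$ has *disjunctive weights* $v(A)=\overline w(\overline A)$ for $A\ne\emptyset$, where $\overline w$ is the conjunctive weight function of $\overline m$. One writes $m\sqsubseteq_v m'$ if $v\ge v'$ [2]. The *$v$-based rules* are defined like the $w$-based ones, with subnormal BBAs and disjunctive weights.

**Corollary 2** (Pichon and Denœux [7, Corollary 2]). *For each $\kappa\in\{v,s,pl,q\}$, the TBM disjunctive rule is the $\kappa$-most committed of the $v$-based rules for which the BBA with mass 1 on $\emptyset$ is neutral.*

*Proof.* Negating the inputs and the output of such a rule gives a $w$-based rule for which the vacuous BBA is neutral. Negation reverses inclusions, so it reverses $\sqsubseteq_s$, and it turns $\sqsubseteq_w$ into the reverse of $\sqsubseteq_v$. Corollary 1 thus gives the claim for $v$ and $s$, and hence for $pl$ and $q$. $\square$

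### 3.3 Discussion

The proof in [7] looks for a nonempty set $B$ and two BBAs satisfying four requirements:

1. they have weights $x$ and $y$ at $B$;
2. no other set has a weight different from 1 in both;
3. they do not conflict;
4. their combination has a focal set disjoint from $B$.

These requirements are checked on three pairs of examples, on frames of three, five and four elements. Lemmas 3 and 4 of [7] then produce a negative mass.

The choice $B=\emptyset$ makes the last requirement automatic and reduces those two lemmas to a rescaling of the masses. The product frame ensures the second and third requirements for *any* two normal nondogmatic BBAs, so their other weights need not be known. Only the first requirement is left. It concerns one BBA at a time, and Lemma 1 treats values below and above 1 together.

The ingredients are classical. The passage from $\mu_i$ to $m_i$ is the vacuous extension [8, 9], and the link between the weight of $\emptyset$ and normalization is well known [2]. BBAs with three equally weighted focal sets besides the frame, related to those of Lemma 1, appear in Cases 2 and 3 of [7], where a different weight is exploited. The axioms of valuation algebras, which also involve product frames, were used in [6] to single out $\odot$ by another property.

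## 4 The Minimal Frame Size

Theorem 1 places no condition on the frame. The proof above uses nine elements, whereas the examples in [7] use at most five. If a case distinction is accepted, three elements are enough, and this number cannot be lowered.

**Theorem 2.** *Let $\Omega$ be a frame.*

1. *If $|\Omega|\ge3$, no operator satisfying the hypotheses of Theorem 1 is admissible on $\Omega$.*
2. *If $|\Omega|\le2$, the operator*
$$x\circ y=\begin{cases}\max(x,y)&\text{if }x\ge1\text{ and }y\ge1,\\ \min(x,y)&\text{otherwise}\end{cases}$$
*satisfies these hypotheses and is admissible on $\Omega$.*

*Proof.* The proof is given in Appendix A. $\square$

Up to a change of scale, the operator in the second statement is one of the idempotent uninorms of Yager and Rybalov [12].

## 5 Conclusion

Two normal belief functions on different coordinates of a product frame have a normal combination, and their weights interact only at the empty set. The weight that a normal nondogmatic belief function gives to the empty set can be any positive number, but it cannot be increased while the other weights stay fixed. These two observations prove the theorem of Pichon and Denœux, and with it the least commitment justification of the unnormalized Dempster's rule for nondogmatic belief functions. A separate argument has shown that the theorem holds on a given frame exactly when that frame has at least three elements.

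## A Proof of Theorem 2

**First statement.** We follow the scheme of [7, Appendix A], but allow a small conflict in one case. All the examples come from one family of BBAs with two focal sets besides $\Omega$. Such BBAs are also used in [7], and weights above 1 of the kind they exhibit are interpreted in [3].

Let $U,V\subset\Omega$ satisfy $U\cup V=\Omega$. For $s,t\in(0,1)$, put $k=s+t-st$. Expanding the combination shows that

$$U^s\odot V^t\odot(U\cap V)^{1/k}\tag{3}$$

is the BBA with masses $(1-s)t/k$, $s(1-t)/k$ and $st/k$ on $U$, $V$ and $\Omega$, respectively. Its weight at $U$ can be any number in $(0,1)$. Alternatively, its weight at $U\cap V$ can be any $z>1$: choose any $t\in(0,1/z)$ and take $s=(1/z-t)/(1-t)$.

Let $x\circ y>xy$. Since 1 is neutral, $x\neq1$ and $y\ne1$. Partition $\Omega$ into nonempty sets $a,b,c$, and write $ab$ for $a\cup b$, and so on. Take $m_1$ and $m_2$ of the form (3), with the sets below and with parameters such that $w_1(B)=x$ and $w_2(B)=y$.

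| Case | $U_1,\ V_1,\ U_1\cap V_1$ | $U_2,\ V_2,\ U_2\cap V_2$ | $B$ |
|---|---|---|---|
| $x<1,\ y<1$ | $bc,\ ab,\ b$ | $bc,\ ac,\ c$ | $bc$ |
| $x<1<y$ | $b,\ ac,\ \emptyset$ | $ab,\ bc,\ b$ | $b$ |
| $x>1,\ y>1$ | $c,\ ab,\ \emptyset$ | $a,\ bc,\ \emptyset$ | $\emptyset$ |

The first row is essentially Case 1 of [7]. For $y<1<x$, use the second row with the two triples exchanged.

In each row, $B$ is the only set common to the two triples. If $x\circ y=+\infty$, then $w_1\circ w_2$ is infinite at $B$ and we are done. Otherwise put $r=(x\circ y)/(xy)>1$ and $m=m_1\odot m_2$. By (1), $m_{w_1\circ w_2}=m\odot B^r$, so

$$m_{w_1\circ w_2}(\emptyset)=r\,m(\emptyset)-(r-1)\sum_{C\cap B=\emptyset}m(C).\tag{4}$$

In the first two rows, every focal set of $m_1$ meets every focal set of $m_2$, so $m(\emptyset)=0$. Moreover, $a=ab\cap ac$ is a focal set of $m$ disjoint from $B$. Hence (4) is negative.

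In the third row, the sum in (4) equals 1, and

$$m(\emptyset)=m_1(c)\,m_2(a)\le m_1(c)\le x\,t_1,$$

where $t_1$ is the parameter $t$ of $m_1$. We are free to choose $t_1<(1-1/r)/x$, and (4) is then negative. $\square$

**Second statement.** The operator has 1 as neutral element, and $\frac12\circ\frac12=\frac12>\frac14$. It always returns one of its arguments, which proves admissibility when $|\Omega|=1$, as there is then only one weight.

Let $|\Omega|=2$, and let $w$ take the positive values $s$ and $t$ on the two singletons and $z$ on $\emptyset$. The four masses of $m_w$ are

$$zst,\qquad z(1-s)t,\qquad zs(1-t),\qquad 1-z\,k(s,t),$$

where $k(s,t)=s+t-st$. Thus $w$ is a conjunctive weight function if and only if $s\le1$, $t\le1$ and $z\,k(s,t)\le1$.

Let $(s_1,t_1,z_1)$ and $(s_2,t_2,z_2)$ satisfy these conditions. Their pointwise combination is $(s,t,z_i)$, with $s=\min(s_1,s_2)$, $t=\min(t_1,t_2)$ and some $i\in\{1,2\}$. Since $k$ is nondecreasing in each variable on $[0,1]^2$, we have $z_i\,k(s,t)\le z_i\,k(s_i,t_i)\le1$. $\square$
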